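# The Far-Field Metric of Zero-Phase Fractional Wavelet Scattering Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—The fractional wavelet scattering network (FrScatNet) multiplies by a chirp before every wavelet convolution. Its existing theory bounds distances between representations from above. This paper computes the distance itself, at infinite depth, far from the center of the chirp. We assume a Parseval wavelet bank with smooth, decaying, nonnegative frequency responses, and a rank condition at the local chirp frequency. Our distance includes any signal that is never output, a term that vanishes when the network conserves energy. For two signals translated to infinity, the distance converges to the Hellinger distance between their intensities, blurred by a Gaussian of variance $\frac12\tan\alpha_i$ in direction $i$. The limit depends on neither the wavelet nor the window scale. Two obstructions follow. First, a shift by $c$ moves the representation of a suitable unit signal by a squared distance arbitrarily close to $2-2\exp(-\frac14\sum c_i^2\cot\alpha_i)$, however large the window is. Second, if the rank condition holds at almost every position, then on large images the relative distance between a sinusoid with wave vector $k$ and a flat image of equal power is asymptotically at most $\exp(-\sum k_i^2\tan\alpha_i)$. Energy-conserving wavelets that meet all hypotheses are constructed in dimensions one and two.**

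***Index Terms*—Fractional wavelet transform, wavelet scattering, lower bounds, Hellinger distance, Kalman filter.**

## I. Introduction

Wavelet scattering represents a signal by a cascade of convolutions and moduli. For admissible wavelets, it preserves energy and becomes translation invariant as its window scale $2^J$ grows [2]. Its energy propagation has been studied in detail [3], [4], and norm preservation is now known for every integrable Parseval bank whose low-pass response is nonzero at the origin [5]. To handle non-stationary textures, Liu *et al.* [6] replaced the convolutions by fractional convolutions with angle $\alpha$. Shi *et al.* [1] developed a theory of the resulting FrScatNet. Its translation estimate is

$$\|S\mathsf L_c^\alpha f-Sf\|\le C_2\big(2^{-J}+|\cos\alpha|^d\big)\,|c|\,\|U^\alpha[\mathbb L]f\|, \tag{1}$$

where the last factor is the norm of all propagated signals in all layers.

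Such estimates leave open how invariant the network can be and which textures it separates. Biswas *et al.* [7] noted the loss of invariance and proved upper bounds for networks whose nonlinearities commute with fractional translations. The ordinary modulus used in [1] does not commute with them. Ramakrishnan and Varrier [8] obtained asymptotic invariance in a related architecture by adding pooling. To our knowledge, no formula for the metric of the FrScatNet is known.

We derive such a formula far from the chirp center. We work with smooth, decaying, nonnegative Parseval responses, and with a distance that also counts signal never output. Under a rank condition on the filters, the infinitely deep network is asymptotically isometric to the feature

$$f\longmapsto\big(|f|^2*\gamma\big)^{1/2},$$

where $\gamma$ is the Gaussian with covariance $\frac12\operatorname{diag}(\tan\alpha_i)$. Directions with $\alpha_i=\pi/2$ are integrated out. Theorem 1 proves this for two fixed signals moved to infinity. Theorem 2 proves it uniformly for large bounded Lipschitz images, when the rank condition holds almost everywhere, the bank separates frequencies, and all $\alpha_i<\pi/2$. Its upper bound needs only the first of these three conditions.

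The mechanism is as follows. At distance $R$ from the center, the chirp moves a smooth signal to frequencies of order $R$, where the wavelet responses vary slowly. Each layer therefore makes a weak measurement of position and causes a small diffusion. Over about $R^2$ layers, the normalized intensity along a path behaves like the posterior of a Kalman–Bucy filter [9]. The filter forgets its initial condition, while the path records the initial position up to a Gaussian error.

Viewing path energies as a measure is due to Mallat [2]. Diffusive limits of repeated measurements are known in quantum theory [10], [11], and a closely related filtering model appears in [12]. The difficulty specific to scattering is the accumulation of errors through $R^2$ modulus operations, which we control by a duality argument.

Section II fixes the setting, and Section III states the limit theorems. Section IV derives the obstructions, Section V supplies wavelets that meet the hypotheses, and Section VI concludes. The longer proofs are in the appendices.

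## II. Preliminaries

### A. Notation and Definitions

We write $j=\sqrt{-1}$ and $\langle x\rangle=(1+|x|^2)^{1/2}$. The norm and inner product of $L^2(\mathbb R^d)$, and of square-summable families in it, are $\|\cdot\|$ and $(\cdot,\cdot)$. The centered Gaussian law with covariance $W\ge0$, or its density, is $\gamma_W$. For symmetric matrices, $A:B=\operatorname{tr}AB$. The sign $\lesssim$ means inequality up to a constant.

Throughout, $\alpha\in(0,\pi/2]^d$ and $\Omega=\operatorname{diag}(\cot\alpha_i)\ne0$. With $\chi(x)=e^{jx^{\mathrm T}\Omega x/2}$, the fractional convolution is

$$f*_\alpha\psi=\bar\chi\big((\chi f)*\psi\big)=\hat\psi(P)f,\qquad P=\Omega x-j\nabla,$$

where $\hat\psi(\xi)=\int\psi(x)e^{-j\xi\cdot x}dx$. The ordinary and fractional translations are $\mathsf L_cf=f(\cdot-c)$ and $\mathsf L_c^\alpha f=\bar\chi\,\mathsf L_c(\chi f)$.

### B. The Fractional Wavelet Scattering Network

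Let $\mathbb G\subset O(d)$ be a finite group. For $\lambda=(p,r)\in\mathbb Z\times\mathbb G$, put $m_\lambda(\xi)=\hat\psi(2^pr^{-1}\xi)$. For a window scale $J$, put

$$m_0(\xi)=\hat\phi(2^J\xi),\qquad\Lambda=\Lambda_J=\{(p,r):p\le J\},\qquad\bar\Lambda=\Lambda\cup\{0\}.$$

We always make the following two assumptions.

**(H1)** The responses $\hat\phi,\hat\psi$ are smooth and nonnegative, and $|\partial^\beta\hat\phi|+|\partial^\beta\hat\psi|\lesssim_\beta\langle\xi\rangle^{-\min(2+|\beta|,4)}$ for every multi-index $\beta$.

**(H2)** $\hat\phi(0)=1$ and $\sum_{\lambda\in\bar\Lambda}m_\lambda^2=1$.

The derivative bounds hold for all Schwartz filters. Condition (H2) is the unitarity condition of [1] and does not depend on $J$.

Set $U[\lambda]f=|m_\lambda(P)f|$, and let $U[l]$ be the composition along a path $l$. Define

$$U_nf=(U[l]f)_{l\in\Lambda^n},\qquad S_nf=m_0(P)U_nf,\qquad Sf=(S_nf)_{n\ge0}.$$

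This $S$ is the fractional wavelet scattering transform of [1]. By (H2),

$$\|S_nf-S_ng\|^2+\|U_{n+1}f-U_{n+1}g\|^2\le\|U_nf-U_ng\|^2,$$

with equality when $g=0$. We can therefore define the pseudometric $D_J$ by

$$D_J(f,g)^2=\|Sf-Sg\|^2+\lim_{n\to\infty}\|U_nf-U_ng\|^2.$$

It satisfies $\big|\|f\|-\|g\|\big|\le D_J(f,g)\le\|f-g\|$ and

$$D_J(f,g)^2=\|S_0f-S_0g\|^2+\sum_{\lambda\in\Lambda}D_J(U[\lambda]f,U[\lambda]g)^2. \tag{2}$$

Upper bounds on $D_J$ apply to $S$ and to all its truncations. If the network conserves energy, that is, $\|U_nf\|\to0$ for all $f$, then $D_J(f,g)=\|Sf-Sg\|$.

*Remark 1:* Energy conservation is asserted in [1, Theorem 2], but we do not use that assertion. Its proof relies on [1, Lemma 2], which implies $\big||f|*_\alpha h\big|\ge|f*_\alpha h|$ for $h\ge0$. This fails for $f=\bar\chi\gamma_I$ and $h=\gamma_I$, because $|(\chi\gamma_I)*\gamma_I|<\gamma_I*\gamma_I$. Section V proves conservation for our examples directly.

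*Definition 1:* For $\xi\ne0$, let

$$\Sigma(\xi)=\sum_{\lambda\in\mathbb Z\times\mathbb G}\nabla m_\lambda(\xi)\nabla m_\lambda(\xi)^{\mathrm T}.$$

The frequency $\xi$ is *regular* if $\Sigma(\xi)$ has full rank, and *$\kappa$-regular* if $|\xi|^2\Sigma(\xi)\ge\kappa I$. Both properties are invariant under $\xi\mapsto2\xi$. The bank *separates frequencies* if $\xi\mapsto(m_\lambda(\xi))_{\lambda\in\mathbb Z\times\mathbb G}$ is injective on $\mathbb R^d\setminus\{0\}$.

### C. The Hellinger Distance Between Blurred Intensities

For a matrix $A\ge0$, define

$$M_Af(y)=\int|f(x)|^2\gamma_{I/2}(y-A^{1/2}x)\,dx,\qquad H_A(f,g)=\big\|\sqrt{M_Af}-\sqrt{M_Ag}\big\|.$$

For $A>0$, a change of variables gives

$$H_A(f,g)=\Big\|\sqrt{|f|^2*\gamma_{(2A)^{-1}}}-\sqrt{|g|^2*\gamma_{(2A)^{-1}}}\Big\|. \tag{3}$$

Call $h$ a *profile* if it is smooth, $\inf h>0$, and $h$ and all its derivatives are bounded. Write $f_h=(h\gamma_I)^{1/2}$ and $h_W=h*\gamma_W$. The functions $f_h$ are dense in the nonnegative cone of $L^2$, as one sees by taking $h=\delta+b^2/\gamma_I$ with $b\in C_c^\infty$ and $\delta>0$ small.

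*Lemma 1:* The quantity $H_A(f,g)$ is continuous and nondecreasing in $A$, and it is at most $\big\||f|-|g|\big\|$. For profiles $h,h'$ and $W=(I+2A)^{-1}$,

$$H_A(f_h,f_{h'})^2=\int\Big(\sqrt{h_W}-\sqrt{h'_W}\Big)^2d\gamma_{I-W}. \tag{4}$$

*Proof:* The map $A\mapsto M_Af$ is continuous in $L^1$, and $\|\sqrt a-\sqrt b\|^2\le\|a-b\|_1$. By the Cauchy–Schwarz inequality, Markov kernels do not increase the Hellinger distance. This gives the upper bound.

If $A\le A'$, then $A^{1/2}=TA'^{1/2}$ for a contraction $T$. Applying $T$ and adding Gaussian noise of covariance $(I-TT^{\mathrm T})/2$ takes $M_{A'}f$ to $M_Af$. This gives monotonicity.

Finally, let $X\sim\gamma_I$, and let $Y$ be $A^{1/2}X$ plus independent noise of law $\gamma_{I/2}$. Given $Y$, the variable $X$ is Gaussian with covariance $W$ and a mean $Z$, where $Z\sim\gamma_{I-W}$. The ratio of $M_Af_h$ to the density of $Y$ is $h_W(Z)$, which proves (4). ■

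## III. The Far-Field Metric of Fractional Wavelet Scattering Networks

### A. Localized Signals

*Theorem 1:* Assume (H1) and (H2). Fix $\kappa>0$, $J_0\in\mathbb Z$ and $f,g\in L^2(\mathbb R^d)$. Let $|\Omega x_0|\to\infty$ with $\Omega x_0$ $\kappa$-regular. Then, uniformly in $J\ge J_0$,

$$D_J(\mathsf L_{x_0}f,\mathsf L_{x_0}g)\longrightarrow H_\Omega(f,g). \tag{5}$$

Moreover, for each $J$,

$$D_J(\mathsf L^\alpha_{x_0}f,\mathsf L^\alpha_{x_0}g)^2\longrightarrow\|S_0f-S_0g\|^2+\sum_{\lambda\in\Lambda}H_\Omega\big(U[\lambda]f,U[\lambda]g\big)^2. \tag{6}$$

*Proof:* See Appendix A. ■

*Remark 2:* The wavelet determines how many layers are needed to reach the limit (5), but not the limit itself. Formula (6) concerns signals that follow the chirp, which are the inputs the FrScatNet was designed for. For them, the full cascade has the same limiting metric as the low-pass output together with a Gaussian-smoothed first-order scalogram.

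### B. Large Images

Fix $\ell>0$. Let $\mathcal B_R$ consist of the complex functions that vanish outside $[-R,R]^d$ and, on that cube, are $\ell$-Lipschitz and bounded by one. Their norms are at most $(2R)^{d/2}$.

*Theorem 2:* Assume (H1) and (H2), and suppose that $\Omega x$ is regular for almost every $x\in\mathbb R^d$. The following hold as $R\to\infty$, uniformly in $f,g\in\mathcal B_R$ and $J\ge J_0$.

1. For each positive definite $A\ge\Omega$,
$$D_J(f,g)\le H_A(f,g)+o(R^{d/2}).$$
2. If also $\Omega>0$ and the bank separates frequencies, then
$$D_J(f,g)=H_\Omega(f,g)+o(R^{d/2}).$$

*Proof:* See Appendix B. ■

## IV. Basic Limits of Fractional Wavelet Scattering Networks

### A. Fractional Translation Invariance

*Corollary 1:* Assume (H1) and (H2), and suppose that the range of $\Omega$ contains a regular frequency. For all $c\in\mathbb R^d$, $J_0\in\mathbb Z$ and $\delta>0$, there is a Gaussian signal $f$ with $\|f\|=1$ such that

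$$\inf_{J\ge J_0}D_J(\mathsf L_c^\alpha f,f)^2\ge2\big(1-e^{-c^{\mathrm T}\Omega c/4}\big)-\delta.$$

The same holds for $\mathsf L_c$. The constant is optimal for the far-field metric, since every $g\in L^2$ satisfies

$$H_\Omega(\mathsf L_cg,g)^2\le2\big(1-e^{-c^{\mathrm T}\Omega c/4}\big)\|g\|^2. \tag{7}$$

*Proof:* Translating $g$ by $c$ translates $M_\Omega g$ by $b=\Omega^{1/2}c$. The Cauchy–Schwarz inequality gives

$$\int\sqrt{M_\Omega g(y)M_\Omega g(y-b)}\,dy\ge\|g\|^2\int\sqrt{\gamma_{I/2}(y)\gamma_{I/2}(y-b)}\,dy=\|g\|^2e^{-|b|^2/4}.$$

This is (7). Equality is approached by $g=\gamma_{\sigma^2I}^{1/2}$ as $\sigma\to0$.

Fix a small $\sigma$ and a point $x_*$ with $\Omega x_*$ regular. Put $f=\mathsf L_{x_0}g$, where $x_0=2^nx_*$ and $n$ is large. Then (5) proves the claim for $\mathsf L_c$.

The signal $\mathsf L_c^\alpha f$ is a unimodular constant times $\mathsf L_{x_0}\mathsf L_c^\alpha g$, and $|\mathsf L_c^\alpha g|=\mathsf L_cg$. The constant affects only the $S_0$ term in (2). That term tends to zero uniformly in $J\ge J_0$, because $m_0$ decreases with $J$ and vanishes at infinity. Hence (5) also proves the claim for $\mathsf L_c^\alpha$. ■

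*Remark 3:* Suppose also that the network conserves energy and that all angles equal $\alpha$. Letting $c\to0$ shows that any estimate $\|S\mathsf L_c^\alpha f-Sf\|\le\Xi\,|c|\,\|f\|$ requires

$$\Xi\ge\sqrt{\tfrac12\cot\alpha}\qquad\text{for every }J.$$

Near $\alpha=\pi/2$, this is much larger than $\cos^d\alpha$. The last factor in (1) therefore cannot be replaced by a fixed multiple of $\|f\|$. There is no conflict with (1) as printed, because that factor diverges along our examples.

### B. Texture Discrimination

*Corollary 2:* Assume (H1) and (H2), and suppose that $\Omega x$ is regular for almost every $x$. Let $k\ne0$, and let $f_R,g_R$ be the restrictions of $\cos(k\cdot x)$ and $1/\sqrt2$ to $[-R,R]^d$. Then, for every $J$,

$$\limsup_{R\to\infty}\frac{\|Sf_R-Sg_R\|}{\|g_R\|}\le\exp\Big(-\sum_{i:\,k_i\ne0}k_i^2\tan\alpha_i\Big),$$

where $\tan(\pi/2)=+\infty$.

*Proof:* For $A>0$, the convolution of $\cos^2(k\cdot x)$ with $\gamma_{(2A)^{-1}}$ equals $\frac12\big(1+e^{-k^{\mathrm T}A^{-1}k}\cos2k\cdot x\big)$. Boundary effects have $L^1$ norm $O(R^{d-1})$. Thus (3) gives

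$$\limsup_{R\to\infty} H_A(f_R,g_R)/\|g_R\|\le e^{-k^{\mathrm T}A^{-1}k}.$$

Apply Theorem 2 with $A=\Omega+\delta I$ and let $\delta\to0$. ■

*Remark 4:* The conventional network separates these two images by an asymptotic relative distance of at least one, using $S_0$ alone. The classification experiments of [1] set one angle to $\pi/2$. With such angles, under the hypotheses of Corollary 2, every sinusoid that varies in that direction becomes indistinguishable from the flat image. This is a statement about the large-image limit and does not dispute the finite experiments.

## V. Wavelets Satisfying the Hypotheses

Call $\psi$ *analytic* if $\hat\psi$ vanishes on a half-space $\{\xi\cdot\nu\le0\}$, where $|\nu|=1$.

*Theorem 3:* The following statements hold.

1. Every analytic wavelet satisfying (H1) and (H2) has a regular frequency.
2. If in addition $\hat\phi(\xi)\gtrsim\langle\xi\rangle^{-2}$, then the network conserves energy for all $\alpha$ and $J$.
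3. Let $d=1$ and $\mathbb G=\{\pm1\}$, or let $d=2$ and $\mathbb G$ be a cyclic rotation group of order at least five. Put $b(\xi)=|\xi|^{-2}e^{-1/|\xi|-|\xi|/\xi_1}$ for $\xi_1>0$ and $b(\xi)=0$ otherwise. Define
$$\hat\psi(\xi)=b(\xi)\Big(\sum_{p,r}b(2^pr^{-1}\xi)^2\Big)^{-1/2},\qquad\hat\phi^2=1-\sum_{p\le0,\,r}m_{(p,r)}^2,$$
with $\hat\psi(0)=0$ and $\hat\phi\ge0$. This bank satisfies the assumptions of parts 1 and 2, separates frequencies, and is regular at every $\xi\ne0$.

*Proof:* See Appendix C. ■

Thus, when all $\alpha_i<\pi/2$, Corollary 1 applies to every analytic wavelet satisfying (H1) and (H2). For the banks in part 3, all the preceding results hold with $\|Sf-Sg\|$ in place of $D_J(f,g)$.

## VI. Conclusion

For regular Parseval banks satisfying (H1), the far-field metric of the FrScatNet is the Hellinger distance between Gaussian-blurred intensities. The lengths $\sqrt{\tan\alpha_i}$ fix both the shifts that the network tolerates there and the intensity patterns that it resolves. Neither a larger window nor a different wavelet in this class changes them. The results are asymptotic and come without a rate for general inputs. They do not cover wavelets with nontrivial spectral phase, and the lower bounds concern $S$ alone only when energy is conserved.

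## Appendix A: Proof of Theorem 1

### A. Reduction to Finite Depth

In Appendices A and B, $\Lambda$, $\bar\Lambda$ and $m_0$ refer to the scale $J_0$. Treat the low-pass filter as one more letter by setting $U[0]f=|m_0(P)f|$ and $\bar U_Nf=(U[l]f)_{l\in\bar\Lambda^N}$. Each layer of this extended network is nonexpansive and preserves the norm. Let $\theta_N(f)$ be the norm of the part of $\bar U_Nf$ on paths containing $0$, and put

$$\Delta_N(f,g)^2=\sum_{l\in\bar\Lambda^N}\big(\|U[l]f\|-\|U[l]g\|\big)^2.$$

For $J\ge J_0$, iterate (2) along the paths in $\Lambda_{J_0}^N$. This writes $D_J(f,g)^2$ as $\sum_{l\in\Lambda_{J_0}^N}D_J(U[l]f,U[l]g)^2$ plus a nonnegative remainder. The signals in the remainder have total energies $\theta_N(f)^2$ and $\theta_N(g)^2$, so the remainder is at most $(\theta_N(f)+\theta_N(g))^2$. Hence

$$\Delta_N(f,g)-\theta_N(f)-\theta_N(g)\le D_J(f,g)\le\|\bar U_Nf-\bar U_Ng\|+\theta_N(f)+\theta_N(g). \tag{A.1}$$

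The outer members do not depend on $J$. They are Lipschitz functions of $\bar U_1f$ and $\bar U_1g$, uniformly in $N\ge1$.

### B. Filter Estimates

*Lemma 2:* Let $|\xi|\ge1$. For $k=1,2,3$, let $e_{\lambda,k}(\zeta)$ be $m_\lambda(\xi+\zeta)$ minus its Taylor polynomial of degree $k-1$ at $\zeta=0$. There are numbers $c_\lambda=c_\lambda(\xi)$ with $\sum_{\bar\Lambda}c_\lambda^2\lesssim1$ such that, for all $\zeta$ and $|\beta|\le d$,

$$|\partial^\beta e_{\lambda,k}(\zeta)|\lesssim c_\lambda|\xi|^{-k}\langle\zeta\rangle^{2k},\qquad|\nabla m_\lambda(\xi)|^2\lesssim c_\lambda|\xi|^{-2}m_\lambda(\xi). \tag{A.2}$$

*Proof:* Take $p=J_0$ for $\lambda=0$, and put $c_\lambda=2^p+\min\{2^p|\xi|,(2^p|\xi|)^{-1}\}$. For $|\beta|\ge k$, (H1) gives

$$|\partial^\beta m_\lambda(\xi')|\lesssim2^{pk}\langle2^p\xi'\rangle^{-k-1}.$$

On the ball $|\xi'-\xi|\le|\xi|/2$, this is $O(c_\lambda|\xi|^{-k})$. Everywhere it is $O(c_\lambda)$, which is $O(c_\lambda|\xi|^{-k}|\zeta|^k)$ when $|\zeta|>|\xi|/2$. Taylor's theorem gives the first bound.

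The second bound is Glaeser's inequality [13]. Let $\eta$ be a sufficiently large fixed multiple of $c_\lambda|\xi|^{-2}$. Then $\eta$ bounds the Hessian on the ball, and $\xi-\nabla m_\lambda(\xi)/\eta$ lies in the ball. Nonnegativity at this point gives $0\le m_\lambda(\xi)-|\nabla m_\lambda(\xi)|^2/(2\eta)$. ■

Differentiating (H2) gives

$$\sum_{\bar\Lambda}m_\lambda\nabla m_\lambda=0,\qquad-\sum_{\bar\Lambda}m_\lambda\nabla^2m_\lambda=\sum_{\bar\Lambda}\nabla m_\lambda\nabla m_\lambda^{\mathrm T}=\Sigma(\xi)+O(|\xi|^{-6}). \tag{A.3}$$

The last step uses (H1), which also gives $|\Sigma|\lesssim|\xi|^{-2}$ and $|\nabla\Sigma|\lesssim|\xi|^{-3}$.

Let $\Pi=\Omega y-j\nabla_y$. If $w$ ranges over a bounded set of Schwartz functions, multiplication by the chirp and Plancherel's theorem give

$$\|\langle y\rangle^d\sigma(\Pi)w\|\lesssim\max_{|\beta|\le d}\,\sup_\zeta\,\langle\zeta\rangle^{-6}|\partial^\beta\sigma(\zeta)|. \tag{A.4}$$

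### C. The Gaussian Model

Put $\xi_0=\Omega x_0$, $\epsilon=1/|\xi_0|$, $\Gamma=|\xi_0|^2\Sigma(\xi_0)$ and $Q=4\Omega\Gamma\Omega$. Then $\kappa I\le\Gamma\lesssim I$. Move the origin to $x_0$, so that $P=\xi_0+\Omega x-j\nabla$. Define matrix functions of $t\ge0$ by

$$\dot C=\Gamma-CQC,\quad\dot B=-B\Gamma C^{-1},\quad\dot V=B\Gamma B^{\mathrm T},\qquad C(0)=B(0)=I,\quad V(0)=0.$$

The solution is global, because $C\le I+t\Gamma$ and $C^{-1}\le I+tQ$. Put $E=BCB^{\mathrm T}$ and

$$K=\begin{pmatrix}BC\\C\end{pmatrix},\qquad\mathbf C=\begin{pmatrix}V+E&BC\\CB^{\mathrm T}&C\end{pmatrix}.$$

Differentiation gives

$$\dot{\mathbf C}=\operatorname{diag}(0,\Gamma)-KQK^{\mathrm T}. \tag{A.5}$$

Since $B$ is invertible, $0<V\le V+E\le I$ for $t>0$. Define

$$\Omega_t^+=\tfrac12(V^{-1}-I),\qquad\Omega_t^-=\tfrac12\big((V+E)^{-1}-I\big).$$

The next lemma shows why the wavelet disappears from the limit.

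*Lemma 3:* We have $0\le\Omega_t^-\le\Omega\le\Omega_t^+$. As $t\to\infty$, $\Omega_t^\pm\to\Omega$ uniformly in $\Gamma\ge\kappa I$.

*Proof:* Let $F=(C^{-1}+2\Omega)^{-1}$. Then $\dot F=F(C^{-1}\Gamma C^{-1}-Q)F$ and $I-FC^{-1}=2F\Omega$. Therefore

$$\frac d{dt}(V+BFB^{\mathrm T})=B\big[(I-FC^{-1})\Gamma(I-C^{-1}F)-FQF\big]B^{\mathrm T}=0.$$

So $V+BFB^{\mathrm T}=(I+2\Omega)^{-1}$. Since $0\le F\le C$, this matrix lies between $V$ and $V+E$.

Next, $C\le(t+1/\kappa)\Gamma$, and so $\dot E\le-B\Gamma B^{\mathrm T}\le-E/(t+1/\kappa)$. It follows that $E\le I/(1+\kappa t)$. ■

For a profile $h$ and $\mu=(z,q)\in\mathbb R^{2d}$, define

$$\rho(t,\mu;x)=\gamma_C(y)\,h_V(z+By),\qquad y=x-q.$$

Equivalently, $\rho\,dx=\mathbb E[h(X_0);X\in dx]$, where $(X_0,X)$ is Gaussian with mean $\mu$ and covariance $\mathbf C$. In particular, $\rho(0,0;\cdot)=f_h^2$. Two identities hold:

$$\rho(t,\mu+2K\Omega a;x)=\rho(t,\mu;x)\exp\big(2a^{\mathrm T}\Omega y-2a^{\mathrm T}\Omega C\Omega a\big), \tag{A.6}$$

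$$\partial_t\rho=\tfrac12\Gamma:\nabla_x^2\rho-\tfrac12\big(y^{\mathrm T}Qy-\operatorname{tr}QC\big)\rho. \tag{A.7}$$

For (A.6), note that the shift leaves $z+By$ unchanged. For (A.7), write $H=h_V(z+By)$ and combine

$$\partial_t\gamma_C=\tfrac12\dot C:\nabla^2\gamma_C,\qquad\partial_tH=\tfrac12\Gamma:\nabla_x^2H-(\Gamma C^{-1}y)\cdot\nabla_xH.$$

### D. Approximation of the Propagated Signals

Let $t_n=n\epsilon^2$ for $n\le N$, and suppose $t_N\le T$. Constants may depend on $T,\kappa,h,\Omega$ and the bank.

Define a Markov chain starting from $\mu_0=0$. At the state $\mu_n=(z,q)$, put $\xi=\xi_0+\Omega q$ and draw $\lambda\in\bar\Lambda$ with probability $m_\lambda(\xi)^2$. Set

$$\mu_{n+1}=\mu_n+2K(t_n)\Omega a_\lambda,\qquad a_\lambda=\nabla m_\lambda(\xi)/m_\lambda(\xi).$$

We replace $a_\lambda$ by zero if the quotient is undefined, if its length exceeds one, or if $|\Omega q|>|\xi_0|/2$. By (A.2) and (A.3), conditionally on the past,

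$$|\mathbb Ea|+\mathbb E|a|^4\lesssim\epsilon^4,\qquad|\mathbb Eaa^{\mathrm T}-\epsilon^2\Gamma|\lesssim\epsilon^3\langle q\rangle. \tag{A.8}$$

When $|\Omega q|>|\xi_0|/2$, the second bound holds because $\epsilon\langle q\rangle\gtrsim1$.

The increments are bounded, and their conditional mean and second moment are $O(\epsilon^2)$. Each step therefore multiplies $\mathbb E\langle q_n\rangle^k$ by at most $1+O_k(\epsilon^2)$, so all moments of $q_n$ stay bounded for $n\le N$. Also $m_0(\xi)^2\lesssim\epsilon^4\langle q\rangle^4$. Thus the letter $0$ occurs in the first $N$ steps with probability $O(\epsilon^2)$.

Let $G_n$ be a centered Gaussian vector with covariance $\int_{t_n}^{t_N}KQK^{\mathrm T}dt$. If $\varphi(z,q)$ and its derivatives up to order three are bounded by a polynomial in $|q|$, then

$$\mathbb E\varphi(\mu_N)=\mathbb E\varphi(G_0)+O(\epsilon). \tag{A.9}$$

This follows by Lindeberg's replacement method. With $\varphi_n(\mu)=\mathbb E\varphi(\mu+G_n)$, Taylor's theorem, (A.8) and the moment bounds give $\mathbb E\varphi_{n+1}(\mu_{n+1})-\mathbb E\varphi_n(\mu_n)=O(\epsilon^3)$. Sum over $n<N$.

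A path $l\in\bar\Lambda^n$ determines a state $\mu_n(l)$ and has a probability $\Pr(l)$. Define

$$\tilde u_n[l]=\big(\Pr(l)\,\rho(t_n,\mu_n(l);\cdot)\big)^{1/2}.$$

By (A.5), the covariances of $G_0$ and of the model add up to $\mathbf C(0)+\operatorname{diag}(0,t_N\Gamma)$. For a fixed measurable weight $\omega$ of polynomial growth, (A.9) therefore gives

$$\sum_l\int\omega\,\tilde u_N[l]^2\,dx=\int\omega\,\big(f_h^2*\gamma_{t_N\Gamma}\big)\,dx+O(\epsilon). \tag{A.10}$$

*Lemma 4:* For every real $f\in L^2$ and every $n<N$,

$$(\bar U_{n+1}f,\tilde u_{n+1})\ge(\bar U_nf,\tilde u_n)-O(\epsilon^3)\,\|\langle x\rangle^{-d}\bar U_nf\|. \tag{A.11}$$

The implied constant does not depend on $f$.

*Proof:* Fix a node with state $\mu$. Write $m_\lambda=m_\lambda(\xi)$ and

$$u=\rho(t_n,\mu;\cdot)^{1/2},\qquad u_\lambda=\rho(t_n+\epsilon^2,\mu+2K(t_n)\Omega a_\lambda;\cdot)^{1/2}.$$

We claim that every real $v\in L^2$ satisfies

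$$\sum_\lambda(U[\lambda]v,m_\lambda u_\lambda)\ge(v,u)-O\big(\epsilon^3\langle q\rangle^{d+3}\big)\|\langle x\rangle^{-d}v\|. \tag{A.12}$$

Given the claim, take $v=U[l]f$, multiply by $\Pr(l)^{1/2}$, and sum over $l$. The Cauchy–Schwarz inequality and the moment bounds then give (A.11).

If $|\Omega q|>|\xi_0|/2$, the claim is immediate. Its left side is nonnegative, $\|\langle x\rangle^du\|\lesssim\langle q\rangle^d$, and $\epsilon\langle q\rangle\gtrsim1$.

Otherwise, put $w_\lambda=u_\lambda\exp(-ja_\lambda\cdot\nabla u/u)$. Since $|w_\lambda|=u_\lambda$ and $P=\xi+\Pi$, the left side of (A.12) is at least

$$\operatorname{Re}\sum_\lambda\big(m_\lambda(P)v,m_\lambda w_\lambda\big)=(v,\operatorname{Re}\Theta),\qquad\Theta=\sum_\lambda m_\lambda\,m_\lambda(\xi+\Pi)w_\lambda.$$

It suffices to prove $\|\langle y\rangle^d(\operatorname{Re}\Theta-u)\|\lesssim\epsilon^3\langle q\rangle$.

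Let $\tau=\Omega y-j\nabla u/u$, so that $\Pi u=\tau u$. By (A.6), $w_\lambda$ without its time increment equals $u\exp(a_\lambda\cdot\tau-a_\lambda^{\mathrm T}\Omega C\Omega a_\lambda)$. Hence $w_\lambda=u+a_\lambda\cdot\Pi u+w'_\lambda$, where

$$w'_\lambda=\epsilon^2\partial_tu+\Big(\tfrac12(a_\lambda\cdot\tau)^2-a_\lambda^{\mathrm T}\Omega C\Omega a_\lambda\Big)u+O\big(|a_\lambda|^3+\epsilon^3\big).$$

This expansion holds in every Schwartz seminorm in $y$, uniformly in the state. Indeed, $|a_\lambda|\le1$, $h_V$ has bounded derivatives and a positive lower bound, and $C,C^{-1},B$ are bounded on $[0,T]$.

Insert the three parts of $w_\lambda$ into $\Theta$. Apply Lemma 2 to them with $k=3,2,1$, respectively, and use (A.3), (A.4) and (A.8). Up to errors $O(\epsilon^3\langle q\rangle)$ in the norm $\|\langle y\rangle^d\cdot\|$, their contributions are

$$u-\tfrac12\epsilon^2\Pi^{\mathrm T}\Gamma\Pi u,\qquad\epsilon^2\Pi^{\mathrm T}\Gamma\Pi u,\qquad\epsilon^2\Big(\partial_tu+\tfrac12\tau^{\mathrm T}\Gamma\tau\,u-\tfrac14\operatorname{tr}(QC)\,u\Big).$$

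In detail, the three Taylor remainders of the filters are bounded by constant multiples of

$$\epsilon^3\sum m_\lambda c_\lambda,\qquad\epsilon^2\sum m_\lambda c_\lambda|a_\lambda|,\qquad\epsilon\sum m_\lambda c_\lambda\big(|a_\lambda|^2+\epsilon^2\big).$$

Each is $O(\epsilon^3)$ by the Cauchy–Schwarz inequality and (A.8).

The real part of the sum of the three contributions is

$$u+\epsilon^2\Big[\partial_tu+\tfrac14\big(y^{\mathrm T}Qy-\operatorname{tr}QC\big)u-\tfrac12\Gamma:\nabla^2u-\frac{\nabla u^{\mathrm T}\Gamma\nabla u}{2u}\Big].$$

The bracket vanishes by (A.7), since $\rho=u^2$. ■

### E. Completion of the Proof

Sum (A.11) with $f=f_h$, and use (A.10) with $\omega=1$. This gives

$$\|\bar U_Nf_h-\tilde u_N\|^2=O(\epsilon). \tag{A.13}$$

Let $\tilde u'_N$ correspond to a second profile $h'$. The chain is the same for both profiles. By (A.5), the $z$-component of $G_0$ has covariance $I-V-E$. Also, $By$ has covariance $E$ under $\gamma_C$, and $\|\tilde u_N[l]\|^2=\Pr(l)\,h_{V+E}(z_N(l))$. With $t=t_N>0$, (A.9) and (4) give

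$$\begin{aligned}\|\tilde u_N-\tilde u'_N\|^2&=H_{\Omega_t^+}(f_h,f_{h'})^2+O(\epsilon),\\ \sum_l\big(\|\tilde u_N[l]\|-\|\tilde u'_N[l]\|\big)^2&=H_{\Omega_t^-}(f_h,f_{h'})^2+O(\epsilon).\end{aligned} \tag{A.14}$$

For any fixed $f\in L^2$, we have $\sum_\lambda\|m_\lambda(P)f-m_\lambda(\xi_0)f\|^2\to0$. This follows from (A.2) for Schwartz functions and extends by density. Thus $\|\bar U_1f-\bar U_1|f|\|\to0$.

Now approximate $|f|$ and $|g|$ by functions of the form $f_h$. Nonexpansiveness, Lemma 1, (A.13) and (A.14) show that, uniformly for $0<t_N\le T$,

$$\theta_N(f)\to0,\quad\|\bar U_Nf-\bar U_Ng\|-H_{\Omega_t^+}(f,g)\to0,\quad\Delta_N(f,g)-H_{\Omega_t^-}(f,g)\to0. \tag{A.15}$$

Insert (A.15) into (A.1) with $N=\lfloor T/\epsilon^2\rfloor$. Let $\epsilon\to0$ and then $T\to\infty$. Lemmas 1 and 3 give (5).

Finally, $\mathsf L_{x_0}^\alpha$ is unitary and commutes with fractional convolution, so $U[\lambda]\mathsf L^\alpha_{x_0}f=\mathsf L_{x_0}U[\lambda]f$. Apply (5) to each term of (2). Dominated convergence gives (6). ■

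## Appendix B: Proof of Theorem 2

### A. Decomposition into Cubes

By (3), for $A,A'>0$,

$$|H_A(f,g)-H_{A'}(f,g)|\le\|\gamma_{(2A)^{-1}}-\gamma_{(2A')^{-1}}\|_1^{1/2}\big(\|f\|+\|g\|\big).$$

It therefore suffices to prove the upper bound for each fixed $A>\Omega$ and, under the hypotheses of part 2, the lower bound $D_J\ge H_A-o(R^{d/2})$ for each fixed $0<A<\Omega$.

The set of $x$ with $\Omega x$ regular is open and has full measure. Choose in it a finite union of closed cubes $\mathcal K\subset[-1,1]^d$ that omits volume at most $\delta$. Let $R'$ be the least power of two with $R'\ge R$. Let $Z_i$, with centers $x_i$, be the cubes of a grid of side $L\ge9$ that lie in $R'\mathcal K\cap[-R,R]^d$.

Restricting $f$ and $g$ to $\bigcup Z_i$ changes $D_J$ and $H_A$ by $O(\sqrt\delta R^{d/2})+o(R^{d/2})$. Since $\delta$ is arbitrary, we may make this restriction.

We have $|\Omega x_i|\asymp R$, and all $\Omega x_i$ are $\kappa$-regular for one $\kappa>0$. Put $N=\lceil TR^2\rceil$. By Lemma 3, fix $T$ so large that at every center $\Omega_t^+\le A$ for the upper bound, or $\Omega_t^-\ge A$ for the lower bound. This choice does not depend on $L$. Constants may now depend on $\delta,A,T$. Any dependence on $L$ is displayed.

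Call a quantity *negligible* if its ratio to $R^d$ tends to zero, uniformly in $f,g$, when first $R\to\infty$ and then $L\to\infty$. Write $v\approx v'$ if $\|v-v'\|^2$ is negligible. The number of cubes is negligible. Since $\sum_i\langle x-x_i\rangle^{-2d}\lesssim1$, the Cauchy–Schwarz inequality gives

$$\Big\|\sum_iv_i\Big\|^2\lesssim\sum_i\|\langle x-x_i\rangle^dv_i\|^2,\qquad\sum_i\|\langle x-x_i\rangle^{-d}v\|\lesssim R^{d/2}\|v\|. \tag{B.1}$$

For fixed $L$, the recentered pieces $f1_{Z_i}$ lie in a compact subset of $L^2$. Approximate each within distance one by a member of a fixed finite family of smooth functions supported in the cube. Then (A.2), (A.4) and (B.1) give

$$\bar U_1f\approx\Big(\sum_im_\lambda(\Omega x_i)\,|f|\,1_{Z_i}\Big)_\lambda\approx\bar U_1|f|.$$

In estimating the outer members of (A.1), we may therefore assume $f,g\ge0$.

### B. The Upper Bound

Let $Z_i^-$ be the set of points of $Z_i$ at distance at least $\sqrt L$ from its boundary. From a finite family depending on $L$, up to translation, choose smooth functions $0\le b_i\le1$ supported in $Z_i^-$ with $\|b_i-f1_{Z_i}\|^2\lesssim L^{d-1/2}$. Put

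$$f_i=\big(b_i^2+\gamma_I(\cdot-x_i)\big)^{1/2}.$$

Then $f_i\ge b_i$, $\|f_i-b_i\|\le1$, and $f_i$ is a translate of some $f_h$. Let $u^i$ be the corresponding family $\tilde u_N$ of Appendix A, built at the center $x_i$. Define $g_i$ and $v^i$ from $g$ in the same way.

Apply Lemma 4 to the whole image $f$, and sum over $n$ and $i$. By (B.1),

$$\Big(\bar U_Nf,\sum_iu^i\Big)\ge\sum_i(f,b_i)-O_L(R^{d-1}).$$

The right side equals $\|f\|^2$ up to a negligible term.

By (A.10) and the Gaussian tail bound, $\|\langle x-x_i\rangle^d1_{Z_i^c}u^i\|^2\le O(1)+O_L(R^{-1})$. Hence (B.1) gives $\sum u^i\approx\sum1_{Z_i}u^i$. The squared norm of the latter is at most $\sum\|u^i\|^2$, which by (A.10) equals $\|f\|^2$ up to a negligible term. Expanding the squared distance now yields

$$\bar U_Nf\approx\sum_i1_{Z_i}u^i,\qquad\bar U_Ng\approx\sum_i1_{Z_i}v^i. \tag{B.2}$$

In particular, $\theta_N(f)^2$ and $\theta_N(g)^2$ are negligible. By (A.14) and Lemma 1, up to negligible terms,

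$$\|\bar U_Nf-\bar U_Ng\|^2\le\sum_i\|u^i-v^i\|^2\le\sum_iH_A(f_i,g_i)^2.$$

It remains to check that

$$\sum_iH_A(f_i,g_i)^2-H_A(f,g)^2\quad\text{is negligible}. \tag{B.3}$$

By Lemma 1, we may replace $f_i,g_i$ by $f1_{Z_i},g1_{Z_i}$. With $\gamma=\gamma_{(2A)^{-1}}$, a sum over all grid cubes $Z$ satisfies

$$\sum_Z\big\|1_Z(f^2*\gamma)-(f^21_Z)*\gamma\big\|_1\lesssim R^d/L,$$

because its left side is twice the mass that the convolution moves between cubes. The same holds for $g$. Now (3) and $\|\sqrt a-\sqrt b\|^2\le\|a-b\|_1$ give (B.3). Together with (A.1), this proves part 1.

### C. The Lower Bound

Put $\pi_i(l)=\|u^i[l]\|^2$, $\pi_i'(l)=\|v^i[l]\|^2$ and $W_i=\pi_i+\pi_i'$. By (B.2) and the tail bound preceding it, up to a negligible term,

$$\Delta_N(f,g)^2=\sum_l\Big(\sqrt{\textstyle\sum_i\pi_i(l)}-\sqrt{\textstyle\sum_i\pi'_i(l)}\Big)^2. \tag{B.4}$$

We show that a path identifies its cube, apart from negligible mass.

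Let $\mathbf p(\xi)=(m_\lambda(\xi)^2)_{\lambda\in\bar\Lambda}$, and let $\hat{\mathbf p}(l)$ be the empirical distribution of the letters of $l$. Consider the chain at $x_i$, and write $\xi_n=\Omega(x_i+q_n)$. The difference $\hat{\mathbf p}-N^{-1}\sum_{n<N}\mathbf p(\xi_n)$ is an average of martingale differences, so its mean square in $\ell^2$ is at most $1/N$. Lemma 2 and the moment bounds give

$$\mathbb E\|\hat{\mathbf p}-\mathbf p(\Omega x_i)\|_{\ell^2}^2\lesssim R^{-2}.$$

Let $\mathcal A_i$ be the set of paths with $\|\hat{\mathbf p}(l)-\mathbf p(\Omega x_i)\|_{\ell^2}\le M/R$. The profiles are bounded, so $W_i(l)\le O_L(1)\Pr(l)$. Choose $M=M(L)$ so large that $W_i(\mathcal A_i^c)\le1$ for every $i$.

The map $\xi\mapsto(m_\lambda(\xi)^2)_{\lambda\in\mathbb Z\times\mathbb G}$ is $C^1$ into $\ell^2$ and is injective. Its differential is injective at regular points, since $\nabla m_\lambda\ne0$ implies $m_\lambda>0$. It is therefore bi-Lipschitz on the compact set $\Omega\mathcal K$. Dilation by $R'$ permutes its coordinates, and those with $p>J_0$ sum to $O(R^{-4})$ at $\Omega x_i$. Since $\Omega$ is invertible, $\mathcal A_i$ can meet $\mathcal A_k$ only if $|x_i-x_k|=O_L(1)$.

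For these nearby pairs, only finitely many recentered pairs $(f_i,f_k)$ occur. Apply (A.15) to them at the center $x_i$, and use (A.13) at both centers. Expanding the squares and using $A\le\Omega_t^-$ gives

$$\sum_l\sqrt{\pi_i\pi_k}\le\int\sqrt{(f_i^2*\gamma)(f_k^2*\gamma)}\,dx+o_L(1).$$

We have $f_i^2*\gamma\lesssim\exp(-c\operatorname{dist}(x,Z_i^-)^2)$ for some $c>0$, and distinct inner cubes are at least $2\sqrt L$ apart. The integrals therefore sum to $O(1)$ over $k\ne i$, uniformly in $L$. The same holds with $\pi'$ in either position.

Assign to each path an index $i(l)$ that maximizes $W_i(l)1_{\mathcal A_i}(l)$. If $l\in\mathcal A_i$, $W_i(l)>0$ and $i(l)=k\ne i$, then $l\in\mathcal A_k$ and $W_i(l)\le W_k(l)$. Hence

$$\sum_i\ \sum_{l:\,i(l)\ne i}W_i(l)\le\sum_iW_i(\mathcal A_i^c)+\sum_{i\ne k}\ \sum_{l\in\mathcal A_i\cap\mathcal A_k}\sqrt{W_i(l)W_k(l)},$$

and the right side is negligible.

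Up to a negligible term, we may thus keep only $i=i(l)$ in (B.4), and then restore the other indices as separate summands. This gives

$$\sum_i\sum_l\Big(\sqrt{\pi_i(l)}-\sqrt{\pi'_i(l)}\Big)^2.$$

By (A.14) and $A\le\Omega_t^-$, this is at least $\sum_iH_A(f_i,g_i)^2$ up to a negligible term. Equations (B.3) and (A.1) complete the proof. ■

## Appendix C: Proof of Theorem 3

*Part 1.* Define

$$F(\xi)=\sum_{(p,r)\in\mathbb Z\times\mathbb G}m_{(p,r)}(\xi)^2\,2^{-p}r\nu.$$

A smooth function that vanishes on a half-space through the origin vanishes to infinite order there. Hence the series is $C^1$ away from the origin. We have $F(2\xi)=2F(\xi)$, and analyticity with (H2) gives $\xi\cdot F(\xi)>0$ for $\xi\ne0$. Thus $F$ is continuous on $\mathbb R^d$, $F(0)=0$, and $\xi\cdot F(\xi)\gtrsim|\xi|^2$.

Such a coercive map is onto, by Brouwer's theorem. By Sard's theorem, $DF(\xi)$ is invertible at some $\xi\ne0$. If $\Sigma(\xi)v=0$, then $v\cdot\nabla m_\lambda(\xi)=0$ for all $\lambda$. This forces $DF(\xi)v=0$, so $v=0$.

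*Part 2.* By density and nonexpansiveness, we may take $f$ to be a Schwartz function. Put

$$\mathcal E_n=\|U_nf\|^2,\quad s_n=\|S_nf\|^2,\quad X_n=\|xU_nf\|^2,\quad Y_n=\|PU_nf\|^2.$$

Then $\sum s_n\le\|f\|^2$. The estimates below also show inductively that $X_n$ and $Y_n$ are finite.

Use the identity $x\,m_\lambda(P)=m_\lambda(P)x+j\nabla m_\lambda(P)$. On summing squared norms over $\bar\Lambda$, the cross terms cancel because $\sum m_\lambda\nabla m_\lambda=0$. Since $\sum|\nabla m_\lambda|^2\lesssim\langle\xi\rangle^{-2}$,

$$X_{n+1}-X_n\lesssim\|\langle P\rangle^{-1}U_nf\|^2\le\|f\|\,\|\langle P\rangle^{-2}U_nf\|\lesssim\sqrt{s_n}.$$

Hence $X_n\lesssim\sqrt n$ for $n\ge1$.

Next we use the frequency-shift device of [2], [3]. Put $\nu_\lambda=\delta2^{-p}r\nu$. For small $\delta>0$ there is $\varrho<1$ such that

$$\sum_{\lambda\in\Lambda}m_\lambda(\xi)^2|\xi-\nu_\lambda|^2\le|\xi|^2-2\delta\,\xi\cdot F(\xi)+O(\delta^2)|\xi|^2\le\varrho|\xi|^2.$$

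We have $\big|\nabla|w|\big|\le|(P-\nu_\lambda)w|$ almost everywhere, and $\|Pv\|^2=\|\nabla v\|^2+\|\Omega xv\|^2$ for real $v$. Therefore $Y_{n+1}\le\varrho Y_n+O(X_{n+1})$, and $Y_n\lesssim\sqrt n$.

Jensen's inequality and the lower bound on $\hat\phi$ give $s_n\gtrsim\mathcal E_n(1+Y_n/\mathcal E_n)^{-2}$. If the nonincreasing sequence $\mathcal E_n$ had a positive limit, we would have $s_n\gtrsim1/n$. This contradicts $\sum s_n<\infty$.

*Part 3.* The function $b$ is smooth, vanishes to infinite order at the origin, and satisfies $|\partial^\beta b|\lesssim\langle\xi\rangle^{-2-|\beta|}$. Away from the origin, the normalizing sum is smooth, positive, and invariant under $\mathbb G$ and dyadic dilations. So $\hat\psi$ has the same properties as $b$.

For $\xi\ne0$, we have $\hat\phi^2=\sum_{p>0,\,r}m_{(p,r)}^2\asymp\langle\xi\rangle^{-4}$, with $|\partial^\beta\hat\phi^2|\lesssim\langle\xi\rangle^{-4-|\beta|}$. The defining formula shows that $\hat\phi^2$ is smooth at the origin and equals one there. This verifies (H1), (H2) and the lower bound on $\hat\phi$.

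For an orientation with nonzero response,

$$m_{(p+1,r)}(\xi)/m_{(p,r)}(\xi)=\tfrac14\exp\big(2^{-p-1}/|\xi|\big).$$

This ratio determines $|\xi|$ and has nonzero radial derivative. When $d=1$, the responding orientation determines the sign of $\xi$.

When $d=2$, the largest responses at one scale locate the argument $\vartheta$ of $\xi$ between two adjacent orientations $\vartheta_1<\vartheta_2$. Both respond, since $\vartheta_2-\vartheta_1<\pi/2$. The logarithm of the ratio of their responses is $\sec(\vartheta_2-\vartheta)-\sec(\vartheta-\vartheta_1)$, whose derivative is strictly negative on $[\vartheta_1,\vartheta_2]$. The responses therefore determine $\xi$, and their gradients span $\mathbb R^d$. ■
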